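# Sharp worst-case convergence rates for near-maximum likelihood estimation of a mixing density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from a density, the EM algorithm for a mixture model produces smooth estimates of the mixing distribution. Chae, Martin and Walker showed that, for a fixed data set, these converge weakly to the nonparametric maximum likelihood estimator when it is unique. We make this convergence uniform in the data and find its exact worst-case speed for a class of analytic kernels that includes the one-parameter exponential families. Over samples of all sizes from a fixed interval, the largest distance to the maximizer after $t$ iterations has order $t^{-1/(2K)}$. For an exponential family, $K$ is the largest number of nodes of a Gauss quadrature rule for the kernel that fits in the interval. The largest gap in average log-likelihood has order $1/t$. Neither rate has a logarithmic factor.

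*Keywords and phrases:* deconvolution; EM algorithm; Gauss quadrature; mixture model; rate of convergence.

## 1 Introduction

Suppose that $Y_1,\ldots,Y_n$ are modeled as a sample from the density
$$f_P(y)=\int k(y\mid x)\,P(dx),\tag{1}$$
where the kernel $k$ is given and the mixing distribution $P$ is to be estimated. The nonparametric maximum likelihood estimator (MLE) $\hat P$ can be taken to be discrete (Lindsay 1983). The EM algorithm, started from a density, gives iterates $P_t$ that all have densities. Chae, Martin and Walker (2017, Proposition 2) proved that $P_t\to\hat P$ weakly if the kernel is positive, continuous and vanishes at infinity, and $\hat P$ is unique. They proposed an early iterate as a smooth *near-MLE*. Their theorem concerns one data set and gives no rate. Related convergence results are in Csiszár and Tusnády (1984), Vardi, Shepp and Kaufman (1985), Chung and Lindsay (2015), and Pouchol and Verdier (2020).

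Later quantitative work mostly concerns the objective function. Chizat (2022) bounds the optimality gap of multiplicative gradient methods over measures by $O(t^{-1}\log t)$. Gupta and Mukherjee (2026) obtain this order for the Fisher–Rao flow, the continuous-time counterpart of the algorithm, uniformly over data of bounded diameter in normal mixtures. They deduce weak convergence of the flow when the MLE is unique. Polyanskiy and Sellke (2025) point out that poor conditioning makes it hard to turn a likelihood bound into a bound on the distance to $\hat P$. They give such bounds for other algorithms, for generic data in the normal model, with data-dependent constants.

This paper determines the worst-case speed of $P_t\to\hat P$. Let $\beta$ be the bounded-Lipschitz distance. For an exponential family and a compact interval $[a,b]$ inside its range of means, the main result (Proposition 6) gives
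$$c\,t^{-1/(2K)}\le\sup_{n\ge1}\ \sup_{Y_1,\ldots,Y_n\in[a,b]}\beta(P_t,\hat P)\le C\,t^{-1/(2K)},\qquad t\ge1,\tag{2}$$
with an explicit integer $K$ and constants $c,C>0$. The proof of both bounds rests on removing the logarithm from the likelihood bound uniformly in the data, including data for which atoms of $\hat P$ merge or lose their mass. We also extend the qualitative theorem of Chae, Martin and Walker to a uniform one, with no smoothness assumption beyond continuity.

Several tools have precedents. Counting real zeros of the gradient function is the basis of the uniqueness theorem of Lindsay and Roeder (1993), and Polyanskiy and Wu (2020) count complex zeros to bound the number of atoms. Wu and Yang (2020) use Hermite interpolation and Gauss quadrature to compare mixing distributions. The difference between our pointwise and uniform rates parallels that found in finite mixture estimation by Heinrich and Kahn (2018).

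## 2 A uniform view of the algorithm

### 2.1 Definition

Let $\mathcal X$ be a Borel subset of a Euclidean space, and let the data lie in a compact metric space $\mathcal Y$. Throughout, $k$ is positive, bounded and continuous on $\mathcal Y\times\mathcal X$. The data enter only through their empirical distribution, so we allow any distribution $F$ on $\mathcal Y$ and put
$$\ell_F(P)=\int\log f_P\,dF,\qquad D_P(x)=\int\frac{k(y\mid x)}{f_P(y)}\,F(dy).$$
Write $f_t=f_{P_t}$ and $D_t=D_{P_t}$. From an initial Lebesgue density $p_0$, the algorithm is
$$p_{t+1}=p_tD_t,\qquad\text{so that}\qquad p_t=p_0e^{h_t},\quad h_t=\sum_{s<t}\log D_s.\tag{3}$$
By induction and dominated convergence, $F\mapsto P_t$ is continuous from the weak topology to total variation.

By concavity, $\hat P$ maximizes $\ell_F$ if and only if $D:=D_{\hat P}\le1$, and then $D=1$ on its support (Lindsay 1983). Put $\hat f=f_{\hat P}$ and $W=W_F=1-D$. Strict concavity of the logarithm shows that $W_F$ is the same for all maximizers. With $r=f_P/\hat f$, the likelihood gap is
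$$G(P):=\ell_F(\hat P)-\ell_F(P)=\int W\,dP+\int(r-1-\log r)\,dF.\tag{4}$$

Let $G_t=G(P_t)$. Jensen's inequality gives the two standard bounds
$$G_s-G_{s+1}\ge\int D_s\log D_s\,dP_s\ge0,\qquad G_s\le\int\log D_s\,d\hat P;$$
see Csiszár and Tusnády (1984). For the second, apply Jensen's inequality under the probability measure $k(y\mid x)F(dy)/\hat f(y)$, with $x$ in the support of $\hat P$, and integrate over $x$. Hence
$$(t-s)G_t\le\sum_{j=s}^{t-1}G_j\le\int(h_t-h_s)\,d\hat P,\qquad s<t.\tag{5}$$

The distance $\beta(P,Q)$ is the supremum of $\int g\,d(P-Q)$ over 1-Lipschitz $g$ with $|g|\le1$. It metrizes weak convergence, and is equivalent to the Wasserstein-1 distance when $\mathcal X$ is bounded. Finally, $\mathcal F$ denotes a nonempty weakly closed, hence compact, class of distributions on $\mathcal Y$.

### 2.2 Illustration

Take $k(y\mid x)=\mathsf N(y\mid x,\sigma^2)$, $\mathcal X=\mathbb R$, and any positive continuous $p_0$. Let $\zeta_m$ be the largest zero of the $m$th Hermite polynomial for the standard normal weight. Propositions 2 and 6 give (2) with
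$$K=\max\{m:2\sigma\zeta_m\le b-a\}.$$

| $(b-a)/\sigma$ | Worst-case distance | Worst-case gap |
|---|---|---|
| $[0,\,2)$ | $t^{-1/2}$ | $t^{-1}$ |
| $[2,\,2\sqrt3)$ | $t^{-1/4}$ | $t^{-1}$ |
| $[2\sqrt3,\,2\sqrt{3+\sqrt6})$ | $t^{-1/6}$ | $t^{-1}$ |
| $[2\sqrt{3+\sqrt6},\,2\sqrt{5+\sqrt{10}})$ | $t^{-1/8}$ | $t^{-1}$ |

Since $\zeta_m\sim2\sqrt m$, we have $K\sim(b-a)^2/(16\sigma^2)$ for wide intervals. In particular, no polynomial rate for the distance holds uniformly over all real samples.

### 2.3 Properties

The first result contains the theorem of Chae, Martin and Walker, which is the case where $\mathcal Y$ is the observed sample and $\mathcal F$ has one element.

**Proposition 1.** *Suppose that $P_0$ has full support and that, for each $\epsilon>0$, there is a compact $\mathcal X_0\subset\mathcal X$ with $k<\epsilon$ on $\mathcal Y\times(\mathcal X\setminus\mathcal X_0)$. If each $F\in\mathcal F$ has a unique MLE, then $\sup_{F\in\mathcal F}\beta(P_t,\hat P)\to0$.*

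*Proof.* Fix $F$ and $\epsilon>0$. Cover the compact set $\{D=1\}$ by finitely many nonempty open sets $O$ on which every $\log k(y\mid\cdot)$ oscillates by at most $\epsilon$. Then $h_t$ oscillates by at most $t\epsilon$ on $O$, so $h_t\le t\epsilon-\log P_0(O)$ there. By (5), $\limsup G_t\le\epsilon$. Thus $G_t\to0$.

Now let $F_j\to F$ in $\mathcal F$ and $t_j\to\infty$. Let $Q_j$ be either the $t_j$th iterate or the MLE for $F_j$. Monotonicity, and continuity of each fixed iterate in $F$, give
$$\liminf_j\ell_{F_j}(Q_j)\ge\sup_s\ell_F(P_s)=\ell_F(\hat P).$$
The assumptions make $\mathcal X$ locally compact and $\{k(y\mid\cdot):y\in\mathcal Y\}$ compact in $C_0(\mathcal X)$. Along a subsequence with vague limit $Q$, therefore, $f_{Q_j}\to f_Q$ uniformly. It follows that $Q\ne0$ and $\ell_F(Q)\ge\ell_F(\hat P)$. If $Q$ had mass below one, normalizing it would exceed the maximum. So $Q=\hat P$. Both choices of $Q_j$ thus converge weakly to $\hat P$, and compactness of $\mathcal F$ finishes the proof. ∎

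For rates, let $\mathcal X$ be an interval, and suppose that a compact interval $J\subset\mathcal X$ has the following properties.

**(C1)** The density $p_0$ is bounded away from zero and infinity on $J$. The restriction of $k$ to $\mathcal Y\times J$ has a jointly continuous extension, holomorphic in $x$, to a complex neighborhood of $J$.

**(C2)** Each $F\in\mathcal F$ has an MLE, and $W_F\ge c_0$ outside the interior of $J$, where $c_0>0$ does not depend on $F$.

Then $W_F$ has finitely many zeros $z_i$ in $\mathcal X$. They are interior to $J$ and have even orders $2m_i$.

**(C3)** For each $F\in\mathcal F$, the functions $\partial_x^lk(\cdot\mid z_i)$, for all $i$ and $0\le l<m_i$, are linearly independent in $L^2(F)$.

Condition (C3) implies that the MLE is unique, since all maximizers are supported on the $z_i$ and have the same fitted values. It is equivalent to uniqueness when every $z_i$ is an atom with $m_i=1$. Define
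$$K=\sup_{F\in\mathcal F}\max_i m_i.$$
We show in Section 3.1 that $K$ is finite. For exponential families the conditions hold for all data in $\mathcal Y$, and $K$ is explicit.

**Proposition 2.** *Let $k(y\mid x)=e^{xy-\kappa(x)}$ be densities with respect to a measure $\nu$ on $\mathbb R$ with infinite support. Let the interval $\mathcal X$ lie in the interior of the natural parameter space, let $\mathcal Y\subset\kappa'(\operatorname{int}\mathcal X)$ be compact, and let $p_0$ be positive and continuous on $\operatorname{int}\mathcal X$. Then (C1)–(C3) hold for the class of all distributions on $\mathcal Y$.*

*If $\mathcal Y=[a,b]$, then $K$ is the largest $m$ such that, for some $z\in\mathcal X$, the $m$th orthogonal polynomial of $\nu_z(dy)=k(y\mid z)\nu(dy)$ has all its zeros in $[a,b]$.*

*Proof.* Choose compact intervals $I\subset\operatorname{int}J$ and $J\subset\operatorname{int}\mathcal X$ with $\mathcal Y\subset\kappa'(\operatorname{int}I)$. Condition (C1) holds because Laplace transforms are holomorphic. Since $\partial_x\log k=y-\kappa'(x)$, there is $c_0>0$ such that
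$$k(y\mid x)\le(1-c_0)k(y\mid x')$$
whenever $y\in\mathcal Y$, $x\notin\operatorname{int}J$, and $x'$ is the point of $I$ nearest to $x$. A maximizer among distributions on $J$ exists and has $D\le1$ on $J$. It therefore has $D\le1-c_0$ outside $\operatorname{int}J$, which proves (C2).

Put $M=\sum_i m_i$. A nontrivial combination of the functions in (C3) has the form $\sum_i\varphi_i(y)e^{z_iy}$, with polynomials $\varphi_i$ of degree less than $m_i$. By Rolle's theorem it has at most $M-1$ real zeros. If (C3) fails, then $F$ is supported on points $y_1,\ldots,y_N$ with $N<M$, and
$$e^{\kappa(x)}W(x)=\int e^{xy}\,\nu(dy)-\sum_{j=1}^Nc_je^{xy_j}$$
for some constants $c_j$. Applying $\prod_j(\partial_x-y_j)^2$ gives $\int\prod_j(y-y_j)^2e^{xy}\nu(dy)>0$. By Rolle's theorem, each factor $\partial_x-y_j$ reduces the number of real zeros, counted with multiplicity, by at most one. Hence $2M\le2N$, a contradiction.

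Now let $\mathcal Y=[a,b]$. For a zero $z$ of $W$, put $H(dy)=k(y\mid z)F(dy)/\hat f(y)$. Then
$$e^{\kappa(x)-\kappa(z)}W(x)=\int e^{(x-z)y}\,(\nu_z-H)(dy).$$
If the zero has order at least $2m$, the moments of $H$ and $\nu_z$ agree through order $2m-1$. Let $q$ be the $m$th orthogonal polynomial of $\nu_z$, let $y_0$ be one of its zeros, and set $q_0(y)=q(y)/(y-y_0)$. Orthogonality gives $y_0=\int yq_0^2\,dH/\int q_0^2\,dH\in[a,b]$.

Conversely, suppose the zeros of $q$ lie in $[a,b]$. Let $F$ be the Gauss rule, that is, the distribution on these zeros that matches the moments of $\nu_z$ through order $2m-1$ (Szegő 1975, Section 3.4). For real $s$, the Hermite interpolant of $e^{sy}$ at the doubled zeros lies below $e^{sy}$, because the derivative of order $2m$ is nonnegative. Thus $\int e^{sy}dF\le\int e^{sy}d\nu_z$, which says that $D_{\delta_z}\le1$. So $\hat P=\delta_z$ and $H=F$, and $W$ vanishes to order at least $2m$ at $z$. ∎

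## 3 The exact worst-case rate

We assume (C1)–(C3) in this section. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $p_0$, $J$ and $\mathcal F$.

### 3.1 Stability

Fix $\delta>0$ so small that $k$ is bounded and $\operatorname{Re}k\gtrsim1$ for $x$ in the closure of $\Omega=\{x\in\mathbb C:\operatorname{dist}(x,J)<2\delta\}$. Since $\hat P$ is supported in $J$, we have $\hat f\asymp1$. Compactness and uniqueness make $\hat P$ weakly continuous in $F$. Therefore $W_F$ and
$$V_F=-\log(1-W_F)$$
are bounded holomorphic functions on $\Omega$, continuous in $F$ for the uniform norm. On $J$, we have $W_F\le V_F\lesssim W_F$.

We will use the following factorization. Suppose holomorphic functions $U_j$, nonnegative on $J$, converge uniformly on $\Omega$ to $W_F$ or $V_F$. By Hurwitz's theorem, exactly $2m_i$ zeros of $U_j$ approach each $z_i$, and its other zeros stay a fixed distance from $J$. The zeros near $z_i$ form conjugate pairs, a real double zero counting as a pair. Choose $w_{il}$, $1\le l\le m_i$, from these pairs with $\operatorname{Im}w_{il}\ge0$. Then, for large $j$,
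$$U_j(x)\asymp\prod_{i,l}|x-w_{il}|^2,\qquad x\in J,\tag{6}$$
with constants that may depend on $F$ but not on $j$. Indeed, by the maximum principle, $U_j(x)/\prod(x-w_{il})(x-\bar w_{il})$ converges uniformly near $J$ to a function without zeros on $J$.

Applied to $U_j=W_{F_j}$, this zero count and compactness show that $\sum_i m_i$ is bounded over $\mathcal F$. So $K<\infty$, and the number of atoms of $\hat P$ is bounded.

For a bounded measurable $g$ whose restriction to $J$ is $C^K$, put
$$\|g\|_K=\sup_{\mathcal X}|g|+\max_{l\le K}\sup_J|g^{(l)}|.$$
Functions specified only on $J$ are extended by zero.

**Proposition 3.** *For all $F\in\mathcal F$ and all distributions $P$ on $\mathcal X$,*
$$\Big|\int g\,d(P-\hat P)\Big|\lesssim\|g\|_K\,G(P)^{1/2}.\tag{7}$$
*Consequently, $\sup_{\mathcal Y}|f_P-\hat f|\lesssim G(P)^{1/2}$ and $\beta(P,\hat P)\lesssim G(P)^{1/(2K)}$.*

*Proof.* In (4) we have $r\lesssim1$, so
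$$\int W\,dP+\int(f_P-\hat f)^2\,dF\lesssim G(P).$$
By compactness, it suffices to find, for each sequence $F_j\to F$ in $\mathcal F$, a constant in (7) valid for all large $j$. Apply (6) to $W_{F_j}$ and put $a_{il}=\operatorname{Re}w_{il}$.

For $v$ in the span of the functions in (C3) for $F$, let $g_v(x)=\int k(y\mid x)v(y)F_j(dy)$. Consider the linear map from $v$ to the divided differences $g_v[a_{i1},\ldots,a_{il}]$, for all $i$ and $l\le m_i$. As $j\to\infty$, it converges to
$$v\mapsto\Big(\frac1{(l-1)!}\int v(y)\,\partial_x^{l-1}k(y\mid z_i)\,F(dy)\Big)_{i,l},$$
which is invertible by (C3). So there is $v$ with $\sup|v|\lesssim\|g\|_K$ for which $g_v$ and $g$ have the same divided differences.

Newton's remainder formula gives $|g-g_v|\lesssim\|g\|_K\prod_l|x-a_{il}|$ on a fixed neighborhood of each $z_i$. Outside these neighborhoods, $W_{F_j}$ is bounded below. By (6), $|g-g_v|\lesssim\|g\|_KW_{F_j}^{1/2}$ on all of $\mathcal X$. For the data $F_j$, therefore,
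$$\int g\,d(P-\hat P)=\int v\,(f_P-\hat f)\,dF_j+\int(g-g_v)\,dP,$$
and the Cauchy–Schwarz inequality proves (7).

Taking $g=k(y\mid\cdot)$ gives the bound on $f_P-\hat f$. Mollifying a bounded Lipschitz function at scale $\rho\le1$ gives $\beta(P,\hat P)\lesssim\rho+\rho^{1-K}G(P)^{1/2}$. Optimizing over $\rho$ completes the proof. ∎

### 3.2 Likelihood

The peaks of $p_t$ can have widths that differ by powers of $t$, so the wells of $-\log p_t$ can differ in depth by a multiple of $\log t$. The next result levels these wells with a polynomial of size $\sqrt t$, which is the size that (7) can absorb.

**Proposition 4.** *There are $\eta>0$ and $t_1\ge1$ with the following property. Let $t\ge t_1$, and let $V$ be holomorphic on $\Omega$ and real on $J$, with $\sup_\Omega|V/t-V_F|\le\eta$ for some $F\in\mathcal F$. Then there is a real polynomial $S$ on $J$ with $\|S\|_K\lesssim\sqrt t$ and*
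$$\int_J\{V+S-\min_J(V+S)\}\,e^{-V}dx\lesssim\int_Je^{-V}dx.$$

*Proof. Step 1: factorization.* Call a holomorphic $U$ on $\Omega$ *admissible* if it is real on $J$, $\min_JU=1$, and $\sup_\Omega|U/t-V_F|\le3\eta$ for some $F\in\mathcal F$. Let $d_U(x)$ be the smaller of $\delta$ and the distance from $x$ to the zeros of $U$.

For a small enough $\eta$ and a large enough $N$, each admissible $U$ has zeros $w_1,\ldots,w_m$, with $1\le m\le N$, $\operatorname{Re}w_j\in J$ and $0<b_j:=\operatorname{Im}w_j\le1$, such that on $J$
$$U\asymp E^2,\quad d_U\asymp d,\qquad\text{where}\quad E(x)=\sqrt t\prod_j|x-w_j|,\quad d(x)=\min_j|x-w_j|.\tag{8}$$
Otherwise, take counterexamples with $\eta\to0$ and with $N$ and the comparison constants tending to infinity. A subsequence of the functions $U/t$ converges to some $V_F$, contradicting (6) and the description of the zeros that precedes it.

We have $E\gtrsim1$ on $J$, and hence on $\mathbb R$, since $E$ increases away from $J$. Also $t^{-1/2}\lesssim d\lesssim1$ on $J$.

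*Step 2: interpolation.* We claim that each admissible $U$ has a real polynomial $S'$ of degree less than $N$ with
$$|S'+\log d_U|\le C_1\sqrt U\ \text{ on }J,\qquad\sup_J|S'|\le C_2\sqrt t,\tag{9}$$
where $C_1,C_2$ do not depend on $U$ or $t$.

Put $\epsilon=1/(4N^2)$. Choose real $a_j$ with $|a_j-\operatorname{Re}w_j|\le b_j$ such that, for every $j$,
$$|a_j-a_i|\ge\epsilon b_j\quad(i\ne j),\qquad|a_j-\operatorname{Re}w_i|\ge\epsilon b_j\quad(\text{all }i).$$
This is possible because, under independent uniform choices, each of these at most $2N^2$ requirements fails with probability at most $\epsilon$. We then have $|x-a_i|\le2|x-w_i|$ for real $x$, and $|a_j-w_i|\lesssim|a_j-a_i|$ for $i\ne j$.

Fix a real $x$ and an index $j$, and set $\lambda=|x-w_j|/b_j\ge1$. The $j$th Lagrange basis polynomial for these nodes satisfies
$$|L_j(x)|\lesssim\prod_{i\ne j}\frac{|x-w_i|}{|a_j-w_i|}\lesssim\frac{E(x)}{\lambda E(a_j)}.$$
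Pick a real $x'$ within $b_j$ of $x$ and at distance at least $\epsilon b_j$ from every $\operatorname{Re}w_i$. For every $i$,
$$|x-w_i|\lesssim|x'-w_i|\lesssim\lambda|a_j-w_i|.$$
For the zero nearest to $x$, we also have $|x-w_i|/|x'-w_i|\lesssim d(x)/b_j$. Multiplying these bounds gives
$$1\lesssim E(x)\lesssim\lambda^NE(a_j)\,d(x)/b_j.$$
Since also $d(x)/b_j\le\lambda$ and $E(a_j)\gtrsim1$, it follows that $|\log(d(x)/b_j)|\lesssim\lambda E(a_j)$.

Take $S'=-\sum_jL_j\log b_j$. As $\sum_jL_j=1$,
$$|S'(x)+\log d(x)|\le\sum_j|L_j(x)|\,|\log(d(x)/b_j)|\lesssim E(x).$$
With (8) this gives the first bound in (9). The second follows because $U\lesssim t$ and $|\log d_U|\lesssim1+\log t$ on $J$.

*Step 3: a fixed point.* Let $\mathcal B$ be the compact convex set of real polynomials $S$ of degree less than $N$ with $\sup_J|S|\le C_2\sqrt t$. Equivalence of norms gives $\|S\|_K+\sup_\Omega|S|\lesssim\sqrt t$ on $\mathcal B$. Since $\min_JV_F=0$, the function
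$$U_S=1+V+S-\min_J(V+S)$$
is admissible for all $S\in\mathcal B$ once $t_1$ is large.

Assign to $S$ the set of $S'\in\mathcal B$ satisfying (9) with $U=U_S$. This set is convex, and it is nonempty by Step 2. The assignment has a closed graph, since $U_S(x)$ and, by Hurwitz's theorem, $d_{U_S}(x)>0$ are continuous in $S$ for each $x\in J$. Kakutani's (1941) fixed point theorem gives an $S\in\mathcal B$ satisfying (9) with $S'=S$ and $U=U_S$. For this choice, $e^{-V}$ is proportional to $e^{S-U}$, and
$$d^{-1}e^{-2U}\lesssim e^{S-U}\lesssim d^{-1}e^{-U/2}\quad\text{on }J.$$

*Step 4: integration.* Choose $x_*\in J$ with $U(x_*)=1$. The points of $J$ within $d(x_*)$ of $x_*$ form an interval of length $\gtrsim d(x_*)$. On it, $d\le2d(x_*)$ and $U\lesssim1$, by (8). Hence $\int_Je^{S-U}dx\gtrsim1$.

If $w_j$ is nearest to $x$, then $|\operatorname{Re}w_j-w_i|\le2|x-w_i|$ for all $i$. Thus $1\lesssim E(\operatorname{Re}w_j)\lesssim E(x)b_j/|x-w_j|$, and
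$$\int_JUe^{S-U}dx\lesssim\int_J\frac{dx}{E(x)d(x)}\lesssim\sum_j\int_{\mathbb R}\frac{b_j\,dx}{|x-w_j|^2}\le\pi N.$$
Dividing the two estimates proves the result. ∎

**Proposition 5.** *For all $F\in\mathcal F$ and $t\ge1$, the function $h_t$ extends holomorphically to $\Omega$, and*
$$G_t\lesssim1/t,\qquad\sup_\Omega|h_t+tV_F|\lesssim\sqrt t.$$

*Proof. Step 1: an expansion.* On $J$ we have $|\partial_xk|\lesssim k$, so $h_t$ is $O(t)$-Lipschitz. Since $\int_Je^{h_t}dx\lesssim1$, we get $h_t\le\log t+O(1)$ on $J$. By (5),
$$tG_t\le\sum_{s<t}G_s\lesssim1+\log t.$$
By (4) and (C2), $P_s(\mathcal X\setminus J)\lesssim G_s$. So $P_s(J)\gtrsim1$ for all $s$ beyond a fixed index. The same holds for earlier $s$, because $D_s\gtrsim1$ on $J$. Consequently $f_s\asymp1$ on $\mathcal Y$ and $\operatorname{Re}D_s\gtrsim1$ on $\Omega$, and $h_t$ extends to $\Omega$.

Write $\langle u,v\rangle=\int uv\,dF$, let $\|\cdot\|$ be the $L^2(F)$ norm, and put
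$$u_x=k(\cdot\mid x)/\hat f,\qquad e_s=1-\hat f/f_s,\qquad\theta_t=\sum_{s<t}e_s.$$
Proposition 3 gives $\sup|e_s|\lesssim\sqrt{G_s}$, and so $\sup|\theta_t|\lesssim\sqrt{t(1+\log t)}$. Since $D_s=D-\langle u_x,e_s\rangle$, Taylor's formula for the logarithm gives
$$h_t=-tV_F-\frac{\langle u_x,\theta_t\rangle}{D}+R_t,\qquad\sup_\Omega|R_t|\lesssim1+\log t,\tag{10}$$
with $R_t$ holomorphic. Equivalently,
$$h_t=-\langle u_x,\theta_t\rangle-B_t+R_t,\qquad B_t=tV_F+\langle u_x,\theta_t\rangle\,W/D.$$
Choose an integer $t_0\ge2$, independent of $F$, so that three things hold for $t\ge t_0$: Proposition 4 applies to $V=-h_t$; $P_t(J)\ge1/2$; and $tW/2\le B_t\lesssim tW$ on $J$.

Let $Q_s$ be $P_s$ conditioned on $J$. It differs from $P_s$ by $O(G_s)$ in total variation. Uniformly on $\mathcal Y$,
$$\int u_x\,Q_s(dx)-1=f_s/\hat f-1+O(G_s)=e_s+O(G_s).$$
Also $\int u_x\,\hat P(dx)=1$ and $\int B_t\,d\hat P=0$. For $t_0\le s\le t\le4s$, it follows that
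$$\int h_t\,d(\hat P-Q_s)=\langle e_s,\theta_t\rangle+\int B_t\,dQ_s+O(1).\tag{11}$$
Here the error is at most a constant times $G_s\sqrt{t\log t}+\sqrt{G_s}\log t$, by (7) and Cauchy's estimates for $R_t$.

*Step 2: an energy bound.* For $t\ge t_0$, take $S$ from Proposition 4 with $V=-h_t$. By (C1), the $Q_t$-mean of $V+S$ exceeds its minimum over $J$ by $O(1)$. The $\hat P$-mean is at least that minimum. By (7),
$$\int h_t\,d(\hat P-Q_t)\le C+\int S\,d(\hat P-Q_t)\le C'(1+\sqrt{tG_t}).$$
Use (11) with $s=t$, together with $2\langle e_t,\theta_t\rangle=\|\theta_{t+1}\|^2-\|\theta_t\|^2-\|e_t\|^2$. This gives
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2+t\int W\,dQ_t\le C''(1+\sqrt{tG_t}).$$
Fix a horizon $T$ and let $M=\max\{1,\max_{s\le T}sG_s\}$. Summing,
$$\|\theta_t\|^2+\sum_{s=t_0}^{t-1}s\int W\,dQ_s\lesssim t\sqrt M,\qquad t_0\le t\le T.\tag{12}$$

*Step 3: closing the bound.* Let $4t_0\le t\le T$. By (12), some integer $s\in[t/4,t/2]$ has $t\int W\,dQ_s\lesssim\sqrt M$. Jensen's inequality gives
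$$\int(h_t-h_s)\,dQ_s\le\log\frac{P_t(J)}{P_s(J)}\le\log2.$$
Combine this with (5), and apply (11) to both $h_t$ and $h_s$. Since $B_s\ge0$,
$$\tfrac t2G_t\le O(1)+\langle e_s,\theta_t-\theta_s\rangle+\int B_t\,dQ_s.$$
Now $\|e_s\|\lesssim\sqrt{M/t}$, while $\|\theta_t-\theta_s\|\lesssim\sqrt t\,M^{1/4}$ by (12). Hence $tG_t\lesssim M^{3/4}$. For $t<4t_0$ we already have $tG_t\lesssim1$. Therefore $M\lesssim M^{3/4}$, and $M\lesssim1$ independently of $T$ and $F$.

This proves $G_t\lesssim1/t$. It also gives $\sup|\theta_t|\lesssim\sqrt t$, so the last claim follows from (10). ∎

### 3.3 Main result

The lower bounds use the following observation.

**Counting peaks.** Suppose measures $\mu_t$ on a bounded open interval have densities within a constant factor of $e^{\varphi_t}$, where the $\varphi_t$ are polynomials of degree at most $l$. If $\mu_t$ converges vaguely to a measure consisting of $m\ge1$ atoms, then $2m\le l$.

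To see this, choose $2m+1$ disjoint compact subintervals that alternately avoid the atoms and have an atom in their interior, starting and ending with the first kind. Each interval of the second kind has mass bounded below, so it contains a point where $\varphi_t\ge-C$. Each interval of the first kind has mass tending to zero, so the minimum of $\varphi_t$ on it tends to $-\infty$. Thus $\varphi_t+C+1$ eventually changes sign at least $2m$ times.

**Proposition 6.** *Under (C1)–(C3), for all $t\ge1$,*
$$\sup_{F\in\mathcal F}\beta(P_t,\hat P)\lesssim t^{-1/(2K)},\qquad\sup_{F\in\mathcal F}G_t\lesssim t^{-1}.$$
*If $\mathcal F$ is the class of all distributions on $\mathcal Y$, both orders are exact, even when the suprema are restricted to empirical distributions. In particular, (2) holds for the exponential families in Proposition 2.*

*Proof.* Propositions 3 and 5 give the upper bounds. By Proposition 3, it suffices to prove the lower bound for $\beta$. Empirical distributions are dense, and $P_t$ and $\hat P$ are continuous in $F$, so we may use any $F$. We may also take $t$ large, because $P_t\ne\hat P$ for every $t$.

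Choose $F^*$ such that $W_{F^*}$ has a zero $z$ of order $2K$. Write $f^*$ and $D^*$ for its functions $\hat f$ and $D$. Put $\rho=t^{-1/(2K)}$, and let $\Pi$ be uniform on $[z,z+\rho]\subset J$. At time $t$, use the data distribution
$$F(dy)=\frac{f_\Pi(y)}{\gamma f^*(y)}\,F^*(dy),\qquad\gamma=\int D^*\,d\Pi=1-O(1/t).$$
For these data $D_\Pi=D^*/\gamma\le1/\gamma$. Jensen's inequality gives
$$G(\Pi)\le\log\int D_\Pi\,d\hat P\le-\log\gamma\lesssim1/t.$$
By Proposition 3, $\hat f-f_\Pi=O(t^{-1/2})$, so $D=D^*+O(t^{-1/2})$ on $\Omega$. Proposition 5 now gives
$$\sup_\Omega|h_t+tV_{F^*}|\lesssim\sqrt t=\rho^{-K}.$$
On each fixed bounded range of $\xi$, we have $tV_{F^*}(z+\rho\xi)=O(1)$. By Taylor's formula and Cauchy's estimates, on that range,
$$h_t(z+\rho\xi)=\text{a polynomial in $\xi$ of degree at most $K-1$}+O(1).\tag{13}$$

Let $\mu_t$ and $\hat\mu_t$ be the images of $P_t$ and $\hat P$ under $x\mapsto(x-z)/\rho$. Apply (7) with $P=\Pi$ to the functions $(x-z)^l$ and $\{(x-z)^2+\rho^2\}^{K/2}$ on $J$. Their norms $\|\cdot\|_K$ are bounded uniformly in $\rho\le1$. We obtain
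$$\int\xi^l\,d\hat\mu_t=\frac1{l+1}+O(\rho^{K-l})\quad(l<K),\qquad\int(1+\xi^2)^{K/2}\,d\hat\mu_t\lesssim1.$$

Suppose that $\beta(P_t,\hat P)/\rho\to0$ along a sequence of times. Along a subsequence, $\hat\mu_t$ converges weakly to a distribution $\mu$ whose moments of order below $K$ are those of $\mathsf{Unif}(0,1)$. Since $\hat P$ has boundedly many atoms, $\mu$ consists of finitely many atoms $\xi_1,\ldots,\xi_m$. The polynomial $\prod_i(\xi-\xi_i)^2$ has integral zero under $\mu$ and a positive integral under $\mathsf{Unif}(0,1)$. Therefore $2m\ge K$.

On the other hand, $\beta(\mu_t,\hat\mu_t)\le\beta(P_t,\hat P)/\rho\to0$, so $\mu_t\to\mu$ as well. By (C1), (13) and the count of peaks on an interval containing all the $\xi_i$, we have $2m\le K-1$. This is a contradiction. ∎

The data used in this proof change with $t$. For fixed data, only two rates occur.

**Proposition 7.** *Fix $F\in\mathcal F$, and let constants depend on $F$. If $W''>0$ at every atom of $\hat P$, then $\beta(P_t,\hat P)\asymp t^{-1/2}$. Otherwise $\beta(P_t,\hat P)\asymp t^{-1/4}$.*

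*Proof.* Let $x_i$ be the atoms and put $\Delta(x)=\min\{1,\min_i|x-x_i|\}$. Choose bounded smooth functions $\chi_i$ equal to one near $x_i$ and zero near the other atoms. Each test function $g$ for $\beta$ satisfies $|g-\sum_ig(x_i)\chi_i|\lesssim\Delta$. By (7) and Proposition 5,
$$\beta(P_t,\hat P)\lesssim t^{-1/2}+\int\Delta\,dP_t.$$
Let $\omega=\prod_i(x-x_i)^2$ on $J$ and $\omega=1$ elsewhere. By (7), $\int\omega\,dP_t\lesssim t^{-1/2}$. Since $\Delta^2\lesssim\omega$, the distance is $O(t^{-1/4})$. If $W''>0$ at all atoms, then $\Delta\lesssim\sqrt W+\omega$, and (4) improves this to $O(t^{-1/2})$.

For the lower bounds, take an atom $z$. Put $\rho=t^{-1/4}$ if $W''(z)=0$, and $\rho=t^{-1/2}$ otherwise. In both cases $tV_F(z+\rho\xi)=O(1)$ for $|\xi|\le1$, and $\sqrt t\,\rho^2\le1$. By Proposition 5, $h_t(z+\rho\xi)$ is affine in $\xi$ up to $O(1)$. If $\beta(P_t,\hat P)=o(\rho)$ along a sequence, the rescaled $P_t$ converge vaguely on $(-1,1)$ to $\hat P(\{z\})\delta_0$. This contradicts the count of peaks with $m=l=1$. ∎

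Both cases occur for the normal kernel. A single observation gives the first, and the sample $\{-\sigma,\sigma\}$ gives the second.

### 3.4 Stopping and scope

When the MLE is used as its benchmark, the stopping rule of Chae, Martin and Walker halts once $G_T$ falls below a tolerance $\epsilon$. By Proposition 5, this takes $O(1/\epsilon)$ iterations, whatever the sample size. By Proposition 6, guaranteeing a distance $\epsilon$ from the MLE for all samples takes order $\epsilon^{-2K}$ iterations. This is a precise worst-case form of their observation that the likelihood levels off long before the estimate looks discrete.

Condition (C3) cannot simply be dropped. Take $\mathcal X=[-1,2]$, a uniform $p_0$, one observation $y\in[0,1]$, and
$$k(y\mid x)=\exp\{-x^2(x-1)^4-yx^2\},$$
with the remaining mass of the kernel placed outside $[0,1]$. Conditions (C1) and (C2) hold for this class, and (C3) fails only at $y=0$. For $y=(\log t)/(8t)$, the unique MLE is $\delta_0$. Yet $p_t\propto k(y\mid\cdot)^t$, and this function has mass of order $t^{-1/2}$ near $0$ and of order $t^{-3/8}$ near $1$. So $P_t\to\delta_1$ along these data, and $G_t\gtrsim t^{-1}\log t$.

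The rates proved here require a scalar mixing parameter, an analytic kernel, and no zeros of $W$ on the boundary of $\mathcal X$. For Poisson data containing zero counts, the proof of (C3) still applies, but (C2) must be checked. The exponents are exact, while the constants come from compactness and are not explicit.

## References

Chae, M., Martin, R., and Walker, S. G. (2017). Fast nonparametric near-maximum likelihood estimation of a mixing density. arXiv:1712.03852.

Chizat, L. (2022). Convergence rates of gradient methods for convex optimization in the space of measures. *Open J. Math. Optim.*, 3. arXiv:2105.08368.

Chung, Y. and Lindsay, B. G. (2015). Convergence of the EM algorithm for continuous mixing distributions. *Statist. Probab. Lett.*, 96:190–195.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, suppl. 1:205–237.

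Gupta, P. and Mukherjee, S. (2026). Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46:2844–2870.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8:457–459.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.*, 21:139–147.

Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

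Pouchol, C. and Verdier, O. (2020). The ML-EM algorithm in continuum: sparse measure solutions. *Inverse Problems*, 36. arXiv:1909.01966.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

Vardi, Y., Shepp, L. A., and Kaufman, L. (1985). A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–37.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007.
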